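\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\parindent0mm \parskip0.35cm

{\LARGE\bf On the limits of the correspondence between Bayesian log-linear and logistic regression modelling under mixtures of $g$-priors}

\vspace{0.4cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} A mixture of $g$-priors on a log-linear model that is saturated in the covariates induces the same mixture on the implied logistic regression. We determine how closely the two posterior distributions can agree. The logistic design is fixed, and the factors that do not interact with the outcome have at least four joint levels. The discrepancy is the largest total variation distance over tables with $N$ observations, $K$ covariate patterns, comparable cell counts and equal Binomial totals. For $G$ and $N/(K\log G)$ above a constant, we prove that every hyperprior giving a fixed positive probability to $G/2\le g\le G$ leaves a discrepancy of order at least $\min\{1,\sqrt{K/G},\sqrt N/G\}$, whatever prior is used for the logistic regression. An Inverse Gamma hyperprior with $K$ degrees of freedom attains this order. When $1\ll K\ll G\ll N/K$ it also attains the best constant, and the optimal discrepancy is asymptotic to $\sqrt{K/(8\pi G)}$. Standard mixtures do worse. For $N/(K\log N)$ above a constant, the discrepancy has order $\min\{1,K/\sqrt N\}$ under the Zellner-Siow prior, and is bounded away from zero under the hyper-$g$ prior with $\alpha=3$.

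\section{Introduction}

Suppose that $N$ subjects are cross-classified by a binary variable $Y$ and by further categorical factors, whose joint levels form $K$ covariate patterns. The $2K$ counts can be described by a Poisson log-linear model $\log(\mu)=X_{ll}\lambda$. The coefficients of the terms that involve $Y$ are then the parameters $\beta$ of a logistic regression for $Y$, with design matrix $X_{lt}$ (Agresti 2002). For instance, with six binary factors, the log-linear model
\[
\log(\mu)=YC+YD+YE+BCDEF \tag{M1}
\]
implies the logistic regression
\[
\mbox{logit}\,P(Y=1)=C+D+E. \tag{M2}
\]
Factors $B$ and $F$ drop out, and (M2) is fitted to the table collapsed over them. Model (M1) is saturated in the covariates, meaning that it includes every interaction among the factors other than $Y$. For such models, the two maximum likelihood estimates of $\beta$ coincide (Jing and Papathomas 2017).

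In a Bayesian analysis, agreement depends on the priors. Ghosh et al.\ (2006) and Forster (2010) study priors under which Poisson and multinomial analyses agree exactly. Stern et al.\ (2026) characterize the odds ratios whose posterior is unaffected by fixing a margin, when marginal and conditional parameters are independent a priori. They also show by example that dependence can destroy this invariance. The $g$-prior (Zellner 1986) and its mixtures (Liang et al.\ 2008) do not have this independence property.

Papathomas (2018) proved that a $g$-prior, or a mixture of $g$-priors, on a model saturated in the covariates induces the matching prior on $\beta$. His Theorem 2 carries the agreement over to the posteriors when $g$ is non-random and the sample is large enough for the prior to be ignored. No rate is given. For mixtures, he experimented with the Zellner-Siow prior, the hyper-$g$ prior and several Inverse Gamma hyperpriors. He found small differences between the credible intervals, and attributed them to the two analyses having different posteriors for $g$. This leaves open how large the differences can be, and whether a better hyperprior would remove them.

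We answer both questions for a fixed logistic design, assuming that the factors that drop out have at least four joint levels, as in (M1). We consider the worst case over tables with comparable cell counts and equal Binomial totals. Our lower bounds require the average count to be large, in a sense made precise in each statement. Theorem 1 bounds the distance between the posteriors, from above and below, through one explicit function of the hyperprior. It gives the exact order for the standard choices. Theorem 2 optimizes over all hyperpriors that give a fixed probability to values of $g$ of a given size. It gives the best possible order, a hyperprior that attains it and, in an intermediate regime, the best possible constant. The lower bounds hold even if the logistic regression is given an entirely different prior.

That a shared shrinkage parameter can harm inference on some coordinates is an old observation. See Efron and Morris (1972) for Normal means, and Som et al.\ (2014) for mixtures of $g$-priors in linear models. Our optimal hyperprior is also of a known type. Mukhopadhyay (2015) proposed Inverse Gamma hyperpriors with as many degrees of freedom as regressors, for consistent variable selection in linear models. To our knowledge, the rates and the optimality property proved here are new.

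Section 2 derives exact forms for the two posteriors and defines the discrepancy. The results are stated in Section 3 and proved in the Appendix. Section 4 includes an example where the two analyses disagree on the presence of an interaction in arbitrarily large samples. Section 5 discusses the scope of the results.

\section{The two posteriors under a mixture of $g$-priors}

The matrix $X_{lt}$ is fixed throughout. It has $J$ rows, one for each joint level of the retained factors, and $d$ linearly independent columns, one of which is the intercept. The log-linear model is saturated in the covariates, so it has $m=K+d\le2K$ parameters. Each row of $X_{lt}$ is shared by $K/J$ patterns, and we assume that $K/J\ge4$.

Let $n_{iy}$ be the count for pattern $i$ and outcome $y\in\{0,1\}$, and let $t_i=n_{i0}+n_{i1}$. Put $\bar t=N/K$ and $\bar n=N/(2K)$. We take $\bar n$ to be an integer. The $g$-priors of Papathomas (2018) are
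\[
\lambda\,|\,g\sim N\Big((\log\bar n,0,\dots,0)^\top,\ \frac g{\bar n}(X_{ll}^\top X_{ll})^{-1}\Big),\qquad
\beta\,|\,g\sim N\Big(0,\ \frac{4gJ}N(X_{lt}^\top X_{lt})^{-1}\Big).
\]
A hyperprior is any probability distribution $F$ for $g$ on $(0,\infty)$, point masses included. It may depend on $N$, $K$ and $X_{lt}$. For $s>0$, define
\[
\Psi_k(s)=\int g^{-k/2}e^{-s/(2g)}F(dg),\qquad U_k(s)=\frac{\Psi_{k+2}(s)}{\Psi_k(s)}=-2(\log\Psi_k)'(s),
\]
and write $U=U_m$. Thus $U_k(s)$ is the posterior mean of $1/g$ given $k$ independent $N(0,g)$ variables with sum of squares $s$. It is non-increasing in $s$ and non-decreasing in $k$. For the Inverse Gamma hyperprior $\IG(\nu/2,\nu G/2)$, which is the law of $\nu G/\chi^2_\nu$,
\[
U_k(s)=\frac{\nu+k}{\nu G+s}. \tag{1}
\]
We call $\nu$ its degrees of freedom. The Zellner-Siow prior has $\nu=1$ and $G=N$.

\underline{Logistic regression:} Replace $\beta$ by a linear transform $z$, so that the log odds for pattern $i$ equal $2\eta_i$, where
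\[
\eta_i=\xi_i^\top z/\sqrt N,\qquad \frac1K\sum_i\xi_i\xi_i^\top=I,\qquad \xi_{i1}=1 .
\]
The vectors $\xi_i$ come from orthonormalizing the columns of $X_{lt}$. The prior becomes $z\,|\,g\sim N(0,gI)$. With $\ell_i=\log\cosh\eta_i$, the likelihood and the posterior are
\[
L(z)=\exp\sum_i\{(n_{i1}-n_{i0})\eta_i-t_i\ell_i\},\qquad
\Pi_{lt}(dz)\propto L(z)\Psi_d(|z|^2)\,dz .
\]
Both depend only on the collapsed table.

\underline{Log-linear regression:} Write $\log\mu_{iy}=\log\bar n+a_i+(2y-1)\eta_i$. Saturation makes $(a,z)$ an affine reparametrization of $\lambda$. Its prior density given $g$ is proportional to $g^{-m/2}\exp\{-(\bar t|a|^2+|z|^2)/(2g)\}$. In terms of $r_i=a_i+\ell_i$, the Poisson likelihood is proportional to $L(z)\prod_i\exp(t_ir_i-\bar te^{r_i})$. This is the usual factorization into Binomial counts and Poisson totals. Integrating out $r$ and $g$ gives the posterior of $z$,
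\[
\Pi_{ll}(dz)\propto L(z)M(z)\,dz,\qquad M(z)=E\,\Psi_m(|z|^2+W),\qquad W=\bar t\sum_i(r_i-\ell_i)^2 .
\]
Under $E$, the variables $\bar te^{r_i}$ are independent $\mbox{Gamma}(t_i,1)$. Through $M$, this posterior depends on the individual totals $t_i$, which are lost on collapsing.

\underline{The discrepancy:} Call a table with total $N$ {\it regular} if every count lies in $[\bar n/3,3\bar n]$ and each of the $J$ Binomial observations has $N/J$ trials. Such tables favour the correspondence. They have no empty cells, and the averaging of trial numbers used to define the logistic $g$-prior is exact. With $\|\cdot\|$ the total variation distance, which takes values in $[0,1]$, let
\[
\Delta(F)=\max_{\rm regular\ tables}\|\Pi_{ll}-\Pi_{lt}\|,\qquad
\Delta_*(F)=\inf_{\Pi}\ \max_{\rm regular\ tables}\|\Pi_{ll}-\Pi\| .
\]
The infimum is over all rules $\Pi$ that assign a distribution for $z$ to each collapsed table. These include the logistic posterior under any prior, so $\Delta_*\le\Delta$. Neither quantity changes if we return from $z$ to $\beta$.

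\section{Limits of the correspondence}

The discrepancy is governed by
\[
\Lambda_a(F)=\sup_{a<s\le N}\sqrt s\,U(s).
\]
This is the steepest slope of the log prior density of $(\sqrt{\bar t}\,a_1,\dots,\sqrt{\bar t}\,a_K,z)$ over the indicated range of squared radii.

{\bf Theorem 1:} In the setting of Section 2, there are positive constants $c$, $C$ and $A$, depending only on $X_{lt}$, with the following properties.

(i) Every hyperprior satisfies $\Delta(F)\le C\Lambda_0(F)$.

(ii) We have $\Delta_*(F)\ge c\min\{1,\Lambda_{AK}(F)\}$ for every hyperprior such that
\[
F\{A\le g\le e^{N/(AK)}\}\ge e^{-N/A}. \tag{R}
\]

{\it Proof:} Part (i) follows from a bound on the gradient of $\log M$. For part (ii), we construct three regular tables with the same collapsed table. Two have unequal totals $t_i$, chosen so that their posteriors can be close only if the prior causes little shrinkage on the second. The third has equal totals, and its shrinkage is at least about $\sqrt s\,U(s)$. Details are in the Appendix.

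Condition (R) asks for a large average count, and for an exponentially small amount of prior mass on a wide range of $g$. Some condition is needed, since for $g$ close to zero both analyses ignore the data and agree trivially.

{\bf Corollary 1:} There is a constant $A_1$ such that, for $N\ge A_1K\log N$, both $\Delta(F)$ and $\Delta_*(F)$ lie between two positive constant multiples of
\begin{itemize}
\item[(a)] $\min\{1,\sqrt N/g\}$, for a non-random $g$ with $A_1\le g\le N^2$;
\item[(b)] $\min\{1,(1+K/\nu)/\sqrt N\}$, for $\IG(\nu/2,\nu N/2)$ with $\nu\ge1$;
\item[(c)] $1$, for the hyper-$g$ and hyper-$g/n$ priors with $\alpha=3$, whose densities are proportional to $(1+g)^{-3/2}$ and $(1+g/N)^{-3/2}$.
\end{itemize}
All constants depend only on $X_{lt}$.

{\it Proof:} Let $p_0=\inf_{\nu\ge1}P(\nu\le\chi^2_\nu\le2\nu)$, which is positive by continuity and the central limit theorem. The interval $[N/2,N]$ has prior mass at least $p_0$ in (b), and at least a constant times $N^{-1/2}$ in (c). So (R) holds in all three cases when $A_1$ is large. In (a), $\Lambda_0=\Lambda_{AK}=\sqrt N/g$. In (b), equation (1) gives $\Lambda_0=\Lambda_{AK}=(\nu+m)/\{(\nu+1)\sqrt N\}$. In (c), $F$ has a non-increasing density $f$, and $U(s)$ is the mean of the density proportional to $u^{m/2-2}e^{-su/2}f(1/u)$. As $f(1/u)$ is non-decreasing, $U(s)\ge(m-2)/s$. Taking $s=2AK$ bounds $\Lambda_{AK}$ away from zero. $\square$

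Part (a) makes precise the step in Theorem 2 of Papathomas (2018) where the prior is ignored. The prior precision of $\beta$ is proportional to $N/g$, so a large sample alone does not suffice. In the stated range, the posteriors merge uniformly if and only if $g/\sqrt N\to\infty$. The unit information prior, $g=N$, has discrepancy of order $N^{-1/2}$. By (b), the Zellner-Siow prior has order $\min\{1,K/\sqrt N\}$. Until it reaches one, this expression doubles with every further binary factor, even one that does not interact with $Y$.

We now ask for the best hyperprior. By Theorem 1(i), the discrepancy can be made arbitrarily small by moving all the mass towards $g=\infty$, so hyperpriors must be compared at a given scale. Fix $p\in(0,p_0]$, and define
\[
\cF_G=\{F:\ F\{G/2\le g\le G\}\ge p\},\qquad F^\circ=\IG(K/2,KG/2).
\]
Then $F^\circ\in\cF_G$. Nothing is assumed about the shape or the tails of the members of $\cF_G$.

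{\bf Theorem 2:} In the setting of Section 2, there are positive constants $c$, $C$ and $A_2$, depending only on $X_{lt}$ and $p$, with the following properties.

(i) If $G\ge A_2$ and $N\ge A_2K\log G$, then
\[
c\,R\le\inf_{F\in\cF_G}\Delta_*(F)\le\inf_{F\in\cF_G}\Delta(F)\le\Delta(F^\circ)\le C\,R,\qquad
R=\min\Big\{1,\sqrt{\frac KG},\frac{\sqrt N}G\Big\}.
\]
(ii) If $K\to\infty$, $G/K\to\infty$ and $N/(KG)\to\infty$, then both infima and $\Delta(F^\circ)$ equal
\[
(1+o(1))\sqrt{\frac K{8\pi G}} .
\]

{\it Proof:} The density of $\log(g\chi^2_m)$ cannot keep rising steeply across an interval that carries a fixed probability. This forces $sU(s)$ to be nearly $m$ or larger at some $s$ not much above $mG$. The lower bounds then follow from the construction used for Theorem 1. The upper bounds use (1). Details are in the Appendix.

{\bf Corollary 2:} Along any sequence $(N,K,G)$ satisfying the conditions of Theorem 2(i), there are hyperpriors in $\cF_G$ with $\Delta(F)\to0$ if and only if $G/\min\{K,\sqrt N\}\to\infty$.

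This is the condition for $R\to0$. In particular, mixing can improve the correspondence. If $K\ll G\le\sqrt N$, the posteriors merge uniformly under $F^\circ$, but by Theorem 1(ii) they do not under $g=G$.

The role of $K$ degrees of freedom can be seen informally from (1). Suppose that the estimate of $z$ has length $\sqrt{KG}$. Under $F^\circ$, the log-linear analysis shrinks it by about $\sqrt{K/G}$ standard deviations if the totals $t_i$ are equal, and hardly at all if they are markedly unequal. The logistic analysis cannot tell these cases apart, and it shrinks by about $\frac12\sqrt{K/G}$, halfway between them.

\section{Illustrations}

Models (M1) and (M2) have $K=32$, $J=8$, $d=4$ and $m=36$. Apart from the name of the outcome, they are the models that Papathomas (2018) fitted to the coronary heart disease data of Edwards and Havr\'anek (1985).

\subsection{Disagreement on the presence of an interaction}

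{\bf Proposition 1:} Fix $K$, adopt the hyper-$g$ prior with $\alpha=3$ in both analyses, and choose a coefficient $\beta_k$ and a number $h$ with $\sqrt2\le h<\sqrt{m-1}$. There is a sequence of regular tables with $N\to\infty$ along which the Wald statistic for $\beta_k$ tends to $h$, and
\[
\lim\Pi_{ll}(\beta_k<0)\ge\frac12\Big(1-\frac h{\sqrt{m-1}}\Big),\qquad
\lim\Pi_{lt}(\beta_k<0)\le\frac e2\Big(\frac{h^2}2\Big)^{(d+1)/2}e^{-h^2/2}.
\]

The proof is in the Appendix. For (M1) and (M2), take the coefficient of $C$ and $h=5.5$. In the limit, the logistic regression gives probability below $0.0004$ to a negative sign. The log-linear model gives probability above $0.035$ to a negative $YC$ interaction, and at least $1/2$ to a positive one. So, for all large $N$, the equal-tailed 95\% credible interval excludes zero in the first analysis and contains zero in the second. This happens although the two priors for $\beta$ are identical and the estimate is about $5.5$ standard errors from zero.

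\subsection{The size of the heart disease table}

The heart disease data have $N=1841$, so $N^{-1/2}\approx0.02$ and $K/\sqrt N\approx0.75$. By Corollary 1, the first number is the relevant order for the unit information prior and for $\IG(K/2,KN/2)$. The second is the relevant order for the Zellner-Siow prior. We have not evaluated the constants, and the observed table need not be regular, so the comparison is only indicative. It is consistent with the findings of Papathomas (2018), whose intervals matched for $g=N$ and differed under mixtures.

\section{Discussion}

The correspondence between the priors holds for every mixture of $g$-priors. In our setting, the correspondence between the posteriors has a limit that no hyperprior of a given scale can pass, and no change of the logistic prior helps. At the unit information scale, Corollary 1(b) suggests a simple remedy for the Zellner-Siow prior. Raising its degrees of freedom from one to $K$ restores the optimal order $N^{-1/2}$.

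The bounds describe the worst regular table, and a particular data set may show closer agreement. The lower bounds remain true for any larger class of tables. They use the assumption $K\ge4J$, so they do not cover models in which every factor interacts with $Y$. We have not treated logistic designs of growing dimension, other priors for the intercept, separate values of $g$ for different blocks of parameters, or posterior model probabilities.

\vspace{0.4cm}
{\bf Appendix}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $X_{lt}$, and may change from line to line. Write $u=1/g$, $B=\max_i|\xi_i|$, $\rho_i=\log(t_i/\bar t)$ and $S=|z|^2+W$. Let $\hat z$ maximize $L$, and from now on let $y=z-\hat z$. The density of $N(0,gI)$ is $\phi_g$, with $\phi=\phi_1$, and $\partial_1=\partial/\partial z_1$. We use two elementary facts.

(F1) Reweighting a distribution by a non-increasing function of a random variable makes that variable stochastically smaller. A non-decreasing weight makes it larger.

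(F2) If $dP/dP'$ is proportional to $w$, then $\|P-P'\|\le\int|w-1|\,dP'$.

For a regular table, $|\rho_i|\le\log3$ and $t_i\ge2$. The logarithm of a $\mbox{Gamma}(t,1)$ variable with $t\ge1$ has mean within $1/t$ of $\log t$, and variance at most $2/t$. Also $0\le\ell_i\le\min\{|\eta_i|,\eta_i^2/2\}$. Hence
\[
E(r_i-\rho_i)^2\le C/\bar t,\qquad ES\le C(N+|z|^2). \tag{A.1}
\]
Differentiation in $z$ and the Cauchy-Schwarz inequality give
\[
\tfrac12\nabla S=z-V,\quad V=\frac{\sqrt N}K\sum_i(r_i-\ell_i)\tanh(\eta_i)\xi_i,\quad
|V|\le\min\Big\{1,\frac{B|z|}{\sqrt N}\Big\}\sqrt W. \tag{A.2}
\]
If $E^*$ denotes expectation after reweighting by $\Psi_m(S)$, then for $z\ne0$,
\[
-\nabla\log M(z)=E^*[U(S)(z-V)]. \tag{A.3}
\]

{\bf Lemma 1:} For every regular table, $|\hat z|\le C\sqrt N$ and
\[
e^{-|y|^2/2}\le L(z)/L(\hat z)\le\exp(-c\min\{|y|^2,\sqrt N|y|\}).
\]
{\it Proof:} Each Binomial proportion lies in $[1/6,5/6]$, and $\log\cosh\eta\ge|\eta|-\log2$. Therefore
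\[
\log L(z)\le N\log2-\frac N{3K}\sum_i|\eta_i|\le N\log2-\frac{\sqrt N|z|}{3B}.
\]
Since $L(0)=1$, the maximizer exists and $|\hat z|\le C\sqrt N$. The Binomial totals are equal, so
\[
-\nabla^2\log L=\frac1K\sum_i\frac{\xi_i\xi_i^\top}{\cosh^2\eta_i}. \tag{A.4}
\]
This matrix is at most $I$ everywhere, and at least $cI$ for $|y|\le\sqrt N$. Taylor's theorem gives the lower bound, and the upper bound for $|y|\le\sqrt N$. Concavity along rays from $\hat z$ gives the rest. $\square$

{\bf Proof of Theorem 1(i):} We may assume that $\Lambda=\Lambda_0(F)$ is below a small constant, since $\Delta\le1$. By monotonicity, for all $s>0$,
\[
\sqrt s\,U_d(s)\le\sqrt s\,U(s)\le\Lambda(1+\sqrt{s/N}).
\]
Integrating, $\Psi_k(0+)\le\Psi_k(s)\exp\{\Lambda(\sqrt s+s/\sqrt N)\}$ for $k=d,m$. Let $f(z)$ be either $\Psi_d(|z|^2)$ or $M(z)$. It is continuous and bounded by the corresponding $\Psi_k(0+)$. Jensen's inequality gives $M(\hat z)\ge\Psi_m(CN)$. So, in both cases, $f(z)\le f(\hat z)e^{C\Lambda\sqrt N}$ for all $z$.

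Next, $|z-V|\le\sqrt{2S}$ by (A.2), and $E^*S\le ES$ by (F1). With (A.1) and (A.3), this gives $|\nabla\log f(z)|\le C\Lambda(1+|z|/\sqrt N)$ for $f=M$. The same bound is immediate for the other choice of $f$. Using the previous paragraph for the upper bound when $|y|>\sqrt N$, we obtain
\[
-C\Lambda(|y|+|y|^2)\le\log\{f(z)/f(\hat z)\}\le C\Lambda|y| .
\]
By Lemma 1, the probability density proportional to $L$ is at most $Ce^{-c|y|}$. By (F2), each of $\Pi_{ll}$ and $\Pi_{lt}$ is at distance at most
\[
C\Lambda\int(|y|+|y|^2)e^{(C\Lambda-c)|y|}dy\le C\Lambda
\]
from that distribution. $\square$

For the lower bounds we need two more lemmas. Let $\delta>0$ be small, and let $\cC$ be the cube $\{z:\max_k|y_k|\le1/\delta\}$. The constants $c$ and $C$ do not depend on $\delta$.

{\bf Lemma 2:} Let $P$ and $P'$ have densities $f_1$ and $f_2$ that are positive and continuously differentiable on $\cC$. Suppose that $f_2\ge(1-C\delta)\phi(y)$ and $-\partial_1\log(f_1/f_2)\ge\theta$ on $\cC$, where $0<\theta\le\delta^2$. Then, with a larger $C$,
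\[
\|P-P'\|\ge(1-C\delta)\,\theta/\sqrt{2\pi}.
\]
{\it Proof:} Fix $y_2,\dots,y_d$, and let $y_*$ minimize $|\log(f_1/f_2)|$ over $|y_1|\le1/\delta$. On this segment $|\log(f_1/f_2)|\ge\theta|y_1-y_*|$, so
\[
|f_1/f_2-1|\ge1-e^{-\theta|y_1-y_*|}\ge(1-\delta)\theta|y_1-y_*| .
\]
By symmetry, the integral of $|y_1-y_*|\phi(y)$ along the segment is smallest when $y_*=0$. Hence
\[
\frac12\int_\cC|f_1-f_2|\ge\frac{(1-C\delta)\theta}2\int_\cC|y_1|\phi(y)\,dz ,
\]
and the last integral is at least $(1-C\delta)\sqrt{2/\pi}$. $\square$

{\bf Lemma 3:} For every sufficiently small $\delta>0$ there is an $A\ge\exp(\delta^{-2})$, depending on $\delta$ and $X_{lt}$, such that (R) implies
\[
\Delta_*(F)\ge\min\Big\{\frac{\delta^3}2,\ \frac{(1-C\delta)\sqrt s\,U(s)}{\sqrt{8\pi}+C\delta^{-1}\sqrt{s/N}}\Big\}
\qquad\mbox{for all }AK\le s\le\delta^2N.
\]
{\it Proof:} We take $\delta$ small, and then $A$ large in terms of $\delta$. Condition (R) forces $\bar t\ge A\log A$. Thus $\bar t$ and $N$ are large, and $K\le N/A$.

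\underline{Step 1: three tables.} Give each Binomial observation the same number of successes, $N/(2J)+j$. Then $\hat z=(h,0,\dots,0)^\top$ with $h=\sqrt N\,\mbox{artanh}(2Jj/N)$. Call such an $h$ {\it admissible} if $\delta^{-2}\le h\le\delta\sqrt N$. The attainable values of $h$ in this range are less than one apart.

Split the $K/J$ patterns that share a row of $X_{lt}$ into blocks of four, with at most three left over. The fraction $\omega$ of patterns that lie in blocks is at least $4/7$. Left-over patterns receive $t_i=\bar t$. With $j_1=\lfloor0.25\bar t\rfloor$ and $j_2=\lfloor0.18\bar t\rfloor$, the totals in each block are
\[
\begin{array}{ll}
\mbox{table 0:}&(\bar t,\ \bar t,\ \bar t,\ \bar t),\\
\mbox{table 1:}&(\bar t+3j_1,\ \bar t-j_1,\ \bar t-j_1,\ \bar t-j_1),\\
\mbox{table 2:}&(\bar t-3j_2,\ \bar t+j_2,\ \bar t+j_2,\ \bar t+j_2).
\end{array}
\]
Allocate the successes in proportion to $t_i$, rounding up or down so as to preserve their sum. For each admissible $h$, the three tables are regular and have the same collapsed table, hence the same $L$.

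For table $k$, put $Q_k=K^{-1}\sum_i\rho_i^2$ and $\kappa_k=-K^{-1}\sum_i\rho_i$. Then $Q_0=\kappa_0=0$ and, up to $O(1/\bar t)$,
\[
(Q_1,\kappa_1)=\omega\,(0.1403\ldots,\,0.0758\ldots),\qquad
(Q_2,\kappa_2)=\omega\,(0.1712\ldots,\,0.0699\ldots).
\]
The two statistics are ordered in opposite ways:
\[
Q_2-Q_1\ge0.01,\qquad \kappa_1-\kappa_2\ge0.003. \tag{A.5}
\]

\underline{Step 2: shrinkage for a given $g$.} Write $M(z)=\int H(z,u)F(dg)$, where
\[
H(z,u)=u^{m/2}Ee^{-uS/2}=(2\pi)^{d/2}\phi_g(z)\prod_ib_i,\qquad b_i=u^{1/2}Ee^{-u\bar t(r_i-\ell_i)^2/2}.
\]
Let $E_u$ denote expectation after reweighting by $e^{-uW/2}$. The $r_i$ remain independent, and
\[
-\nabla\log H=u(z-E_uV),\qquad -2\frac\partial{\partial u}\log(u^{-m/2}H)=E_uS. \tag{A.6}
\]
Let $\cB=\{z:|z|\le2\delta\sqrt N\}$. This ball contains $\cC$, and $\ell_i\le C\delta^2$ on it. Suppose that $z\in\cB$ and $u\le\delta$. Under $E_u$, the variable $x=r_i-\rho_i$ has density proportional to $e^{-v(x)}$, with
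\[
v'(x)=t_i(e^x-1)+\bar tu(x+\rho_i-\ell_i).
\]
Integration by parts gives $E_u[x(1+|x|)v'(x)]=1+2E_u|x|$. Now $x(1+|x|)(e^x-1)\ge x^2$, $|\rho_i-\ell_i|\le3$, $t_i\ge\bar t/3$ and $\bar t\ge\delta^{-2}$. So $\sigma^2=E_ux^2$ satisfies
\[
\sigma^2/3\le\delta^2(1+2\sigma)+3\delta(\sigma+\sigma^2),
\]
whence $\sigma\le C\delta$. For table $k$, it follows that
\[
E_uS=N(Q_k+O(\delta)),\qquad |z-E_uV|\le C|z|\qquad(z\in\cB,\ u\le\delta). \tag{A.7}
\]
On $\cC$, each of $|z|$, $z_1$ and $\sqrt N\tanh\eta_i$ equals $h(1+O(\delta))$, because $h$ is admissible. Since $\xi_{i1}=1$,
\[
-\partial_1\log H=uh(1+\kappa_k+O(\delta))\qquad(z\in\cC,\ u\le\delta). \tag{A.8}
\]
For table 0, no restriction on $u$ is needed. By (F1) and (A.1),
\[
E_u(r_i-\ell_i)^2\le E(r_i-\ell_i)^2\le C(1/\bar t+|z|^4/N^2).
\]
Hence, for table 0, (A.8) holds for all $u>0$, and
\[
E_uS\le(1+C\delta)h^2+CK\qquad(z\in\cC,\ u>0). \tag{A.9}
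\]

\underline{Step 3: discarding small $g$ for tables 1 and 2.} The joint posterior of $(z,g)$ is proportional to the measure $\{L(z)/L(\hat z)\}H(z,u)\,dz\,F(dg)$. We show that the event $\{z\in\cB,\ u\le\delta^5\}$ carries almost all its mass.

By Stirling's inequality, the density of $r_i$ at $\rho_i+x$ is at most
\[
\sqrt{t_i/(2\pi)}\,\exp\{-t_i(e^x-1-x)\}.
\]
Thus $b_i\le\sqrt{t_i/\bar t}\le2$ always. If $z\in\cB$ and pattern $i$ is in a block, then $|\rho_i-\ell_i|\ge0.1$. Split the expectation defining $b_i$ according to whether $|r_i-\ell_i|\le0.05$. For $u>\delta^5$, this gives
\[
b_i\le2e^{-c\bar t}+u^{1/2}e^{-u\bar t/800}\le3e^{-c\delta^5\bar t}.
\]
Therefore $\prod_ib_i\le3^Ke^{-c\delta^5N}$ when $z\in\cB$ and $u>\delta^5$. When $z\notin\cB$, Lemma 1 gives $L(z)/L(\hat z)\le e^{-c\delta^2N}$. As $\phi_g(z)\,dz\,F(dg)$ is a probability measure, the mass outside our event is at most $C3^Ke^{-c\delta^5N}$.

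For $|y|\le1$ and $A\le g\le e^{N/(AK)}$, Jensen's inequality and (A.1) give $H\ge u^{m/2}e^{-CuN}\ge e^{-CN/A}$. By (R) and Lemma 1, the total mass is at least $ce^{-CN/A}$. So, for large $A$, the event has posterior probability at least $1-e^{-\gamma N}$, where $\gamma=c\delta^5$ does not depend on $A$.

Let $P_0$ be $\Pi_{ll}$ for table 0, with $M_0$ the corresponding $M$. For $k=1,2$, let $P_k$ be the posterior of $z$ for table $k$, conditioned on the above event. On $\cB$ its density is proportional to $LM_k$, where $M_k=\int_{u\le\delta^5}H\,dF$. Put $\varepsilon=\Delta_*(F)+e^{-\gamma N}$. The collapsed tables coincide, so the triangle inequality gives, for every admissible $h$,
\[
\|P_1-P_2\|\le2\varepsilon,\qquad\|P_0-P_2\|\le2\varepsilon. \tag{A.10}
\]
We may assume that $\Delta_*(F)\le\delta^3/2$, and hence that $\varepsilon\le\delta^3$.

\underline{Step 4: comparing tables 1 and 2.} Put $s_*=N(Q_1+Q_2)/2$. Let $\tilde U$ be the value of $U(s_*)$ computed with $F$ restricted to $u\le\delta^5$. Then $0<\tilde U\le\delta^5$, and $\tilde U$ does not depend on $h$.

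Fix $z\in\cB$. By (A.5)--(A.7), the ratio $H/(u^{m/2}e^{-us_*/2})$ is increasing in $u\le\delta^5$ for table 1, and decreasing for table 2. By (F1), the mean of $u$ under the measure proportional to $H\,dF$ on $u\le\delta^5$ is at least $\tilde U$ for table 1, and at most $\tilde U$ for table 2. The gradient of $\log M_k$ is the mean of $\nabla\log H$ under this measure. So (A.5)--(A.8) yield
\[
-\partial_1\log(M_1/M_2)\ge0.002\,h\tilde U\ \mbox{ on }\cC,\qquad
|\nabla\log M_2|\le C\tilde U|z|\ \mbox{ on }\cB. \tag{A.11}
\]
Suppose that $h\tilde U\le\delta^2$. Then $|\log\{M_2(z)/M_2(\hat z)\}|\le C\delta^2|y|+C\delta^5|y|^2$ on $\cB$, which is $O(\delta)$ on $\cC$. By (A.4), $L(z)/L(\hat z)\le\exp\{-(1-C\delta^2)|y|^2/2\}$ on $\cB$. Hence
\[
\int_\cB LM_2\le(1+C\delta)(2\pi)^{d/2}L(\hat z)M_2(\hat z).
\]
With the lower bound of Lemma 1, this shows that $P_2$ has density at least $(1-C\delta)\phi(y)$ on $\cC$. Thus Lemma 2 is available with $P'=P_2$ whenever $h\tilde U\le\delta^2$.

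Take the largest admissible $h$ not exceeding $\min\{\delta\sqrt N,\delta^2/\tilde U\}$. This minimum is at least $\delta^{-3}$, so $h$ exists and is at least half of it. Lemma 2, (A.10) and (A.11) give $\varepsilon\ge c\min\{\delta\sqrt N\tilde U,\delta^2\}$. As $\varepsilon\le\delta^3$ and $\delta$ is small, we conclude that
\[
\delta\sqrt N\,\tilde U\le C\varepsilon\le\delta^2. \tag{A.12}
\]
In particular, $h\tilde U\le\delta^2$ for every admissible $h$.

\underline{Step 5: comparing tables 0 and 2.} Let $AK\le s\le\delta^2N$. Since $A$ is large, (A.9) allows us to choose an admissible $h$ with $(1-C\delta)\sqrt s\le h\le\sqrt s$, such that $E_uS\le s$ for table 0, all $z\in\cC$ and all $u>0$. By (A.6) and (F1), the mean of $u$ under the measure proportional to $H\,dF$ is then at least $U(s)$. From (A.8), (A.11) and (A.12), on $\cC$,
\[
-\partial_1\log(M_0/M_2)\ge\theta,\qquad\theta=(1-C\delta)\sqrt s\,U(s)-C\delta^{-1}\varepsilon\sqrt{s/N}.
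\]
If $\theta>\delta^2$, Lemma 2 with slope $\delta^2$ would give $\varepsilon\ge c\delta^2$, contradicting $\varepsilon\le\delta^3$. So Lemma 2 and (A.10) give $(1-C\delta)\theta\le\sqrt{8\pi}\,\varepsilon$, which also holds trivially if $\theta\le0$. Therefore
\[
(1-C\delta)\sqrt s\,U(s)\le\big(\sqrt{8\pi}+C\delta^{-1}\sqrt{s/N}\big)\big(\Delta_*(F)+e^{-\gamma N}\big).
\]
The first factor on the right is at most $C$. Also $\Psi_m(N)\le\{m/(eN)\}^{m/2}\le1$, while (R) gives $\Psi_{m+2}(N)\ge e^{-CN/A}$. Hence $\sqrt s\,U(s)\ge U(N)\ge e^{-CN/A}$, and $e^{-\gamma N}\le\delta\sqrt s\,U(s)$ for large $A$. The exponential term can thus be absorbed on the left. $\square$

{\bf Proof of Theorem 1(ii):} Fix a small $\delta$, and take $A$ from Lemma 3. That lemma gives $\Delta_*(F)\ge c\min\{1,\sqrt s\,U(s)\}$ for $AK\le s\le\delta^2N$. This range contains $s_0=\delta^2N$, because (R) implies $N/(AK)\ge\log A\ge\delta^{-2}$. For $s_0<s\le N$, monotonicity gives $\sqrt s\,U(s)\le\delta^{-1}\sqrt{s_0}\,U(s_0)$. $\square$

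{\bf Proof of Theorem 2:} Here constants may also depend on $p$.

\underline{Lower bounds.} Let $F\in\cF_G$. Let $\psi$ be the density of $\log(g\chi^2_m)$, with $g\sim F$ independent of $\chi^2_m$. Then $\psi(x)\propto e^{mx/2}\Psi_m(e^x)$, so
\[
(\log\psi)'(\log s)=\{m-sU(s)\}/2 .
\]
The mass of $\psi$ on $I=[\log(mG/8),\log(mG)]$ is at least $p'=p\inf_{k\ge1}P(k/4\le\chi^2_k\le k)>0$. Put $b=2\log(2/p')$. We claim that some $s$ satisfies
\[
mG/8\le s\le mGe^{b/\sqrt m},\qquad sU(s)\ge m-\sqrt m .
\]
Otherwise $\psi(x+b/\sqrt m)\ge e^{b/2}\psi(x)$ for all $x\in I$, and integrating over $I$ gives $1\ge e^{b/2}p'=2$. For this $s$,
\[
\sqrt s\,U(s)\ge(1-m^{-1/2})\,e^{-b/(2\sqrt m)}\sqrt{m/G},\qquad U(s)\ge c/G. \tag{A.13}
\]
In part (i), a large $A_2$ ensures (R), $s>AK$ and $N>AK$. If $s\le N$, then $\Lambda_{AK}\ge c\sqrt{K/G}$. If $s>N$, then $\Lambda_{AK}\ge\sqrt N\,U(N)\ge\sqrt N\,U(s)\ge c\sqrt N/G$. Theorem 1(ii) now gives $\Delta_*(F)\ge cR$.

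In part (ii), fix a small $\delta$ and take $A$ from Lemma 3. Uniformly over $F\in\cF_G$, we have $s/N\to0$, and eventually (R) holds and $AK\le s\le\delta^2N$. Since $K/G\to0$ and $m\to\infty$, Lemma 3 and (A.13) give
\[
\inf_{F\in\cF_G}\Delta_*(F)\ge(1-C\delta-o(1))\sqrt{K/(8\pi G)}.
\]
As $\delta$ is arbitrary, the lower bound follows.

\underline{Upper bounds.} For $F^\circ$, equation (1) gives $U(s)\le3K/(KG+s)$. Thus $\Lambda_0\le3\min\{\sqrt{K/G},\sqrt N/G\}$, and Theorem 1(i) completes part (i).

For part (ii), let $w(z)=\log\{M(z)/\Psi_d(|z|^2)\}$, shifted by a constant so that $w(\hat z)=0$. By (A.3),
\[
-\nabla w=E^*[\{U(S)-U_d(|z|^2)\}z-U(S)V].
\]
By (1), the term in braces lies between $-m/(KG+|z|^2)$ and $K/(KG+|z|^2)$. By (A.2), $|V|\le BS/(2\sqrt N)$, and also $U(S)\le2m/S$. Hence
\[
|\nabla w|\le\frac{m|z|}{KG+|z|^2}+\frac{Bm}{\sqrt N}\le\tau,\qquad
\tau=\frac m{2\sqrt{KG}}+\frac{Bm}{\sqrt N}=\frac{1+o(1)}2\sqrt{\frac KG}. \tag{A.14}
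\]
The function $\log\Psi_d(|z|^2)$ is also $\tau$-Lipschitz, and $\tau\to0$. By Lemma 1, the density of $\Pi_{lt}$ is eventually at most $Ce^{-c|y|}$. Writing $E_{lt}$ for expectation under $\Pi_{lt}$, and using $|w|\le\tau|y|$,
\[
\|\Pi_{ll}-\Pi_{lt}\|=\tfrac12E_{lt}\Big|\frac{e^w}{E_{lt}e^w}-1\Big|=\tfrac12E_{lt}|w-E_{lt}w|+O(\tau^2).
\]
Take tables that attain $\Delta(F^\circ)$. It suffices to treat subsequences along which $|\hat z|/\sqrt N$ converges.

If the limit is positive, the first inequality in (A.14) gives $|\nabla w|=o(\tau)$ uniformly on $|y|\le|\hat z|/2$. The exponential tail then gives $E_{lt}|w|=o(\tau)$.

If the limit is zero, (A.4) shows that the density of $y$ under $\Pi_{lt}$ converges pointwise to $\phi$. By dominated convergence, we may replace it by $\phi$ at a cost of $o(\tau)$. We use the following form of the Gaussian isoperimetric inequality (Borell 1975): a $\tau$-Lipschitz function of a standard Normal vector has the law of $T(Z)$, where $Z\sim N(0,1)$ and $T$ is non-decreasing and $\tau$-Lipschitz. As $\tau x-T(x)$ is non-decreasing, for a suitable threshold $x_0$,
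\[
\tfrac12E|T(Z)-ET(Z)|=\mbox{Cov}(T(Z),1_{Z>x_0})\le\tau\,\mbox{Cov}(Z,1_{Z>x_0})\le\tau/\sqrt{2\pi}.
\]
In both cases $\Delta(F^\circ)\le(1+o(1))\tau/\sqrt{2\pi}=(1+o(1))\sqrt{K/(8\pi G)}$. $\square$

{\bf Proof of Proposition 1:} Choose the unit vector $\zeta$ for which $\zeta^\top z$ is a positive multiple of $\beta_k$. Set $t_i=\bar t$, and let $n_{i1}$ be an integer nearest to $\bar n\{1+\tanh(h\xi_i^\top\zeta/\sqrt N)\}$. The score at $h\zeta$ tends to zero, and (A.4) tends to $I$ uniformly on bounded sets. So $\hat z\to h\zeta$, the Wald statistic tends to $h$, and $L(z)/L(\hat z)\to e^{-|z-h\zeta|^2/2}$.

For fixed $z$, the variable $\sqrt{\bar t}\,(r_i-\ell_i)$ converges in law to $N(0,1)$. Hence the factors $b_i$ in the proof of Lemma 3 converge to $(1+g)^{-1/2}$. These factors and $L/L(\hat z)$ are at most one, so dominated convergence with respect to $\phi_g(z)\,dz\,F(dg)$ gives the limits of both posteriors. With $v=g/(1+g)$, in the limit $z\,|\,v\sim N(vh\zeta,vI)$, and $v$ has density proportional to
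\[
(1-v)^{(j-1)/2}e^{vh^2/2},\qquad0<v<1.
\]
Here $j=m$ for the log-linear model and $j=d$ for the logistic regression. The limiting probability of $\beta_k<0$ is the mean of $\Phi(-h\sqrt v)$, where $\Phi$ is the standard Normal distribution function. It is at most $1/2$.

For $j=m$, the ratio of this density to the exponential density with rate $q=(m-1-h^2)/2$ is non-increasing. By (F1), the probability is at least its value when $v$ is exponential. With $Z$ an independent standard Normal variable, that value is
\[
\tfrac12P(Z^2>h^2v)=\tfrac12\big(1-Ee^{-qZ^2/h^2}\big)=\tfrac12\big(1-h/\sqrt{m-1}\big).
\]
For $j=d$, the inequality $\Phi(-x)\le\frac12e^{-x^2/2}$, $x\ge0$, bounds the probability by
\[
\frac{e^{-h^2/2}}{d+1}\Big(\int_0^1x^{(d-1)/2}e^{-xh^2/2}dx\Big)^{-1}.
\]
Restricting the integral to $x\le2/h^2$ gives the stated bound. $\square$

\vspace{0.3cm}
{\large\bf References}

\begin{list}{}{\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}\setlength{\leftmargin}{0.5cm}\setlength{\itemindent}{-0.5cm}}

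\item Agresti A (2002) Categorical data analysis, 2nd edn. Wiley, New Jersey

\item Borell C (1975) The Brunn-Minkowski inequality in Gauss space. Invent Math 30:207-216

\item Edwards D, Havr\'anek T (1985) A fast procedure for model search in multidimensional contingency tables. Biometrika 72:339-351

\item Efron B, Morris C (1972) Limiting the risk of Bayes and empirical Bayes estimators, Part II: the empirical Bayes case. J Am Stat Assoc 67:130-139

\item Forster JJ (2010) Bayesian inference for Poisson and multinomial log-linear models. Stat Methodol 7:210-224

\item Ghosh M, Zhang L, Mukherjee B (2006) Equivalence of posteriors in the Bayesian analysis of the multinomial-Poisson transformation. Metron 64:19-28

\item Jing W, Papathomas M (2017) On the correspondence of deviances and maximum likelihood and interval estimates from log-linear to logistic regression modelling. arXiv:1711.10440

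\item Liang F, Paulo R, Molina G, Clyde MA, Berger JO (2008) Mixtures of $g$-priors for Bayesian variable selection. J Am Stat Assoc 103:410-423

\item Mukhopadhyay M (2015) A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796

\item Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. Test 27:197-220. arXiv:1409.3795

\item Som A, Hans CM, MacEachern SN (2014) Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419

\item Stern RB, Gong R, Kadane JB, Schervish MJ, Seidenfeld T (2026) Posterior invariance of multiplicative contrasts under margin constraints in contingency tables. arXiv:2604.24490

\item Zellner A (1986) On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In: Goel PK, Zellner A (eds) Bayesian inference and decision techniques. North-Holland, pp 233-243

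\end{list}

\end{document}
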